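\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ve{\varepsilon}
\def\bT{\boldsymbol\Theta}
\def\bD{\boldsymbol\Delta}
\def\bY{\mathbf Y}
\def\bW{\mathbf W}
\def\bB{\mathbf B}
\def\bx{\mathbf x}
\def\bz{\mathbf z}
\def\be{\mathbf e}
\def\bzeta{\boldsymbol\zeta}
\def\bdelta{\boldsymbol\delta}
\def\cX{\mathcal X}
\def\cF{\mathcal F}
\def\cP{\mathcal P}
\def\mR{\mathbb R}
\def\sep{c_{\mathrm{sep}}}
\def\TV{\mathrm{TV}}

\begin{document}

\begin{center}
{\bf\Large Group Matrix Network Autoregression without Stability:\\[3pt]
Least Squares Bounds and the Cost of Explosive Roots}
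\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The group matrix network autoregression (GMNAR) model describes an $N_1\times N_2$ time series whose rows and columns lie on two networks and fall into latent groups. Its estimation theory has been developed for stable processes. In this work we remove the stability condition. We assume bounded coefficients, a fixed number of covariates, conditionally sub-Gaussian noise, polynomially bounded second moments of the covariates and initial values, and a conditional small-ball condition on the regressors with fixed constants. The number of periods $T$ must exceed a multiple of $\log(N_1N_2T)$. If the powers of the transition matrix grow at geometric rate $\rho\ge1$, then least squares with $G$ row groups and $H$ column groups, possibly more than needed, has average squared error of order at most
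\[
\frac{\log G}{N_2T}+\frac{\log H}{N_1T}+\frac{GH\log(N_1N_2T)}{N_1N_2T}+\frac{GH\log\rho}{N_1N_2}.
\]
The last term does not decrease with $T$, and we prove that it is unavoidable. Specifically, the displayed rate is minimax for each fixed $\rho\in(1,2]$ on networks of bounded degree, provided that $\log G\le H$ and $\log H\le G$. Here the class has Gaussian noise with unknown block variances, arbitrary group sizes and polynomially large initial values. Under separation conditions, we also recover the group numbers and the memberships.

\vskip 1em
\noindent{\bf KEY WORDS:} Explosive process; Latent group; Matrix-valued time series; Minimax rate; Network autoregression.
\end{abstract}

\section{Introduction}

Responses indexed by two sets of connected units, such as users and districts or exporters and importers, are common in economics and marketing. Network autoregression \citep{zhu2017} describes their dynamics with few parameters, and latent groups allow these parameters to differ across units \citep{zhu2025}. For a matrix-valued series $\bY_t=(Y_{ijt})\in\mR^{N_1\times N_2}$, \citet{ren2022} introduced the group matrix network autoregression (GMNAR) model
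\begin{equation}\label{eq:model}
Y_{ijt}=\lambda_{g_i}(\bW_1\bY_{t-1})_{ij}+\gamma_{h_j}(\bY_{t-1}\bW_2)_{ij}+\alpha_{g_ih_j}Y_{ij(t-1)}+\bx_{it}^\top\bzeta_{g_i}+\bz_{jt}^\top\bdelta_{h_j}+\ve_{ijt}.
\end{equation}
Here $\bW_1$ and $\bW_2$ are normalized adjacency matrices, and $g_i$ and $h_j$ are unknown group labels. Their Theorem 1, on which their other results are built, concerns the least squares estimator with correctly specified or over-specified group numbers. For a stable process with $m$ regressors in each equation, it bounds the average squared error by $O_p\{T^{-1/2}(m+\log(N_1N_2))\}$.

Stability is a real restriction. Review counts on a young platform and trade volumes can grow for long stretches of time. In the Yelp analysis of \citet{ren2022}, the three autoregressive estimates for one block of the Charlotte data are $0.110$, $0.475$ and $0.374$, and their sum $0.959$ is close to the boundary value one.

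Two challenges arise when the condition is dropped. The first is that sample second moments need not concentrate. The Gram matrices can have exponentially large condition numbers, and their smallest eigenvalues must still be controlled. The second is that units of one group share their coefficients, so an explosive root can be repeated many times. This is the situation in which least squares is known to be inconsistent for an unrestricted vector autoregression \citep{nielsen2008,phillips2013}. It is therefore unclear in advance whether the GMNAR estimator is consistent at all.

Our contributions are as follows. First, we bound the error of the same estimator with no restriction on the roots (Theorem \ref{thm:main}). The assumptions are bounded coefficients, conditionally sub-Gaussian noise, polynomial moment bounds, a small-ball condition, and $T\gtrsim m\log(N_1N_2T)$. For fixed $m$ and fixed small-ball constants, the error is at most of order
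\begin{equation}\label{eq:intro}
\frac{\log G}{N_2T}+\frac{\log H}{N_1T}+\frac{GH}{N_1N_2},
\end{equation}
however the roots are placed. For stable and unit-root processes whose transition matrices have polynomially bounded powers, the last term improves by the factor $\log(N_1N_2T)/T$.

Second, we show that \eqref{eq:intro} is the minimax rate once explosive roots are admitted (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}). This holds on any networks of bounded degree when $\log G\le H$ and $\log H\le G$. The class has Gaussian noise with unknown block variances, arbitrary group sizes and polynomially large initial values. In this class each of the $GH$ momentum parameters costs $1/(N_1N_2)$, no matter how long the series is. For least squares itself, an example with $G=H=2$ shows that the last term remains under i.i.d.\ standard normal noise (Proposition \ref{prop:floor}).

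Lastly, under the assumptions of the upper bound and explicit separation conditions, we recover the group numbers and the memberships without stability (Theorems \ref{thm:select} and \ref{thm:member}).

The article is organized as follows. Section \ref{sec:model} fixes the notation and discusses earlier work. Section \ref{sec:est} defines the estimators, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Matrix Network Autoregression with Arbitrary Roots}\label{sec:model}

\subsection{General Model and Notations}

Let $N_1,N_2,T\ge2$ and $n=N_1N_2$, and write $[k]=\{1,\dots,k\}$. The adjacency matrices $(a_{1ik})$ and $(a_{2kj})$ are non-random and binary, with zero diagonals. Their degrees $n_{1i}=\sum_ka_{1ik}$ and $n_{2j}=\sum_ka_{2kj}$ are positive, and $D$ denotes the largest of them. Set $\bW_1=(a_{1ik}/n_{1i})$ and $\bW_2=(a_{2kj}/n_{2j})$. The covariates are $\bx_{it}\in\mR^{p_1}$ and $\bz_{jt}\in\mR^{p_2}$, and $m=p_1+p_2+3$. With
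\begin{align*}
\cX_{ijt}&=\big((\bW_1\bY_{t-1})_{ij},\ \bx_{it}^\top,\ (\bY_{t-1}\bW_2)_{ij},\ \bz_{jt}^\top,\ Y_{ij(t-1)}\big)^\top,\\
\bT_{ij}&=\big(\lambda_{g_i},\ \bzeta_{g_i}^\top,\ \gamma_{h_j},\ \bdelta_{h_j}^\top,\ \alpha_{g_ih_j}\big)^\top,
\end{align*}
model \eqref{eq:model} reads $Y_{ijt}=\cX_{ijt}^\top\bT^0_{ij}+\ve_{ijt}$ for $t\in[T]$. The true array $\bT^0$ has $G_0$ row groups and $H_0$ column groups.

Let $\mathcal M(G,H)$ be the set of all arrays $\bT=(\bT_{ij})$ with labels $g_i\in[G]$ and $h_j\in[H]$. Groups may be empty, and their coefficients may coincide. For given labels there are
\[
q=G(p_1+1)+H(p_2+1)+GH
\]
coefficients. We write $\|\bT\|^2=\sum_{i,j}\|\bT_{ij}\|^2$. The loss is the pseudo distance of \citet{ren2022},
\[
d(\bT,\bT^0)=n^{-1}\|\bT-\bT^0\|^2 .
\]

Let $\be_t$ be the vectorization of $(\ve_{ijt})_{i,j}$. After vectorization, the model is an autoregression with an $n\times n$ transition matrix $\bB_0$. Its largest absolute row sum satisfies
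\begin{equation}\label{eq:rowsum}
\|\bB_0\|_\infty\le\max_{g,h}\big(|\lambda^0_g|+|\gamma^0_h|+|\alpha^0_{gh}|\big).
\end{equation}
Finally, $\cF_t$ is the $\sigma$-field generated by $\bY_0,\dots,\bY_{t-1}$ and the covariates up to time $t$. Thus $\cX_{ijt}$ is $\cF_t$-measurable and $\be_t$ is $\cF_{t+1}$-measurable.

\subsection{Comparisons with Existing Literature}

The closest work is \citet{ren2022} and its extension to tensors, \citet{ren2026}. The latter also treats stable processes, and in the matrix case it obtains consistency when $T\gg\log^2(N_1N_2)$. For a single network, \citet{zhu2025} estimate groups and coefficients jointly, and \citet{andreou2027} give non-asymptotic bounds when the network is unknown. Both work under stationarity conditions. The terms $N_1\log G$ and $N_2\log H$ in our bounds are the usual price of unknown labels, familiar from the biclustering rates of \citet{gao2016}. What is new here is the treatment of explosive dynamics, the term $GH/(N_1N_2)$, and its matching lower bound.

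A second line of research is the finite-sample theory of autoregression without mixing. \citet{simchowitz2018} introduced a martingale small-ball condition for this purpose. \citet{zheng2021} applied it to known linear restrictions, including network autoregression, when the spectral radius is at most $1+c/T$. \citet{faradonbeh2018} and \citet{sarkar2019} cover explosive roots of geometric multiplicity one. Our Lemma \ref{lem:gram} derives a Gram matrix bound from a small-ball condition under exponential growth, with no condition on multiplicities. Its starting point is the classical recursive-residual identity \citep{brown1975}. We combine it with the method of mixtures \citep{delapena2009,abbasi2011}. The resulting ratio of a log-determinant to a smallest eigenvalue goes back to \citet{lai1982}.

A third line concerns repeated explosive roots. \citet{nielsen2008} and \citet{phillips2013} traced the inconsistency of least squares to a stationary component that is driven by future shocks. Proposition \ref{prop:floor} adapts their mechanism to the GMNAR estimator. Theorem \ref{thm:lower} applies to all estimators. It uses a finite-sample form of the classical fact that Gaussian autoregressions with reciprocal roots and suitably scaled noise share a stationary law \citep{brockwell1991}. Our construction replaces a root by its reciprocal in a constant fraction of the $GH$ blocks at once.

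\section{Model Estimation}\label{sec:est}

We study the estimator of \citet{ren2022}. Given $G$ and $H$, let $\wh\bT=\wh\bT^{(G,H)}$ be any minimizer over $\mathcal M(G,H)$ of
\[
Q(\bT)=\sum_{i=1}^{N_1}\sum_{j=1}^{N_2}\sum_{t=1}^T\big(Y_{ijt}-\cX_{ijt}^\top\bT_{ij}\big)^2 .
\]
A minimizer exists, because each of the finitely many labelings gives a linear least squares problem. The coefficients are unconstrained, and the estimator uses no information about the roots.

To select the group numbers below given bounds $G$ and $H$, we take
\begin{equation}\label{eq:ic}
(\wh G,\wh H)\in\mathop{\arg\min}_{G'\le G,\ H'\le H}\Big\{\frac{Q(\wh\bT^{(G',H')})}{nT}+\kappa(G'+H')\Big\}.
\end{equation}
This is the criterion of \citet{ren2022} without the logarithm.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Estimation Consistency}

Fix constants $K\ge1$ and $\pi_0\in(0,1]$ and an integer $L\ge1$. Unless stated otherwise, $c$, $C$ and $C_0$ are positive constants that depend only on $(K,\pi_0,L)$. The values of $c$ and $C$ may change from line to line.

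\begin{assumption}\label{as:noise}
{\sc(Noise)} For some $0<\sigma\le K$, $E\{\exp(u^\top\be_t)\mid\cF_t\}\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mR^n$ and $t\in[T]$.
\end{assumption}

\begin{assumption}\label{as:size}
{\sc(Coefficients and Inputs)} The entries of $\bT^0$ are at most $K$ in absolute value. Each entry of $\bY_0$, $\bx_{it}$ and $\bz_{jt}$ has second moment at most $(nT)^{2K}$.
\end{assumption}

\begin{assumption}\label{as:ball}
{\sc(Small Ball)} For some $\eta\in[(nT)^{-K},1]$, all $i,j$, all $L<t\le T$ and every $\cF_{t-L}$-measurable unit vector $w$,
\[
P\big(|w^\top\cX_{ijt}|\ge\eta\mid\cF_{t-L}\big)\ge\pi_0 .
\]
\end{assumption}

Assumption \ref{as:noise} includes i.i.d.\ sub-Gaussian noise, and it also allows heteroskedasticity and dependence across cells. Assumption \ref{as:size} allows trending covariates and nonzero initial values. Assumption \ref{as:ball} takes the place of the eigenvalue and concentration conditions of \citet[Assumptions 2 and 4]{ren2022}. It is not formally implied by them, but it has the following sufficient condition, which does not involve the roots.

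\begin{proposition}\label{prop:ball}
Let Assumption \ref{as:noise} hold, and write $\mathbf v_{ijt}=(\bx_{it}^\top,\bz_{jt}^\top)^\top$. Suppose that for some $\tau>0$, all $i,j$, all $t\ge2$ and all unit vectors $b$,
\begin{gather*}
\mathrm{cov}(\be_{t-1}\mid\cF_{t-1})\succeq\tau\mathbf I,\qquad
\mathrm{cov}(\mathbf v_{ijt}\mid\cF_{t-1},\bY_{t-1})\succeq\tau\mathbf I,\\
E\big[\{b^\top(\mathbf v_{ijt}-E(\mathbf v_{ijt}\mid\cF_{t-1}))\}^4\mid\cF_{t-1}\big]\le K^4 .
\end{gather*}
Then the inequality in Assumption \ref{as:ball} holds with $L=1$ and $\eta^2=c/D$, where $c\le1$ and $\pi_0$ depend only on $(K,\tau)$.
\end{proposition}

Since $D\le n$, the required lower bound on $\eta$ then holds after enlarging $K$. The covariate conditions cover exogenous autoregressions and random walks with nondegenerate innovations and bounded fourth moments. They exclude an intercept, as does the theory of \citet{ren2022}, where the covariates are centered.

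To measure growth, let $\rho\in[1,3K]$ be any number such that
\begin{equation}\label{eq:rho}
\|\bB_0^k\|_\infty\le(nT)^K\rho^k,\qquad 0\le k\le T .
\end{equation}
This is a definition and not a further restriction, since $\rho=3K$ always works by \eqref{eq:rowsum}. We may take $\rho=1$ whenever the right side of \eqref{eq:rowsum} is at most one, which includes unit roots. Define
\[
r=\frac{\log G}{N_2T}+\frac{\log H}{N_1T}+\frac{q\log(nT)}{nT}+\frac{q\log\rho}{n}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise}--\ref{as:ball} hold. Suppose that $G_0\le G\le N_1$, $H_0\le H\le N_2$ and $T\ge C_0m\log(nT)$. With probability at least $1-6/(nT)$,
\begin{equation}\label{eq:growth}
\frac{Q(\bT)-Q(\bT^0)}{nT}\ge c\eta^2d(\bT,\bT^0)-C\sigma^2r\qquad\text{for all }\bT\in\mathcal M(G,H).
\end{equation}
On this event,
\[
d(\wh\bT,\bT^0)\le C\sigma^2\eta^{-2}r .
\]
\end{theorem}

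Theorem \ref{thm:main} needs no separation between the groups and no lower bound on their sizes. To compare it with \citet{ren2022}, fix $G$, $H$, $m$ and $\eta$. When $\rho=1$, their bound $T^{-1/2}\log n$ is replaced by
\[
\frac1{N_1T}+\frac1{N_2T}+\frac{\log(nT)}{nT}.
\]
For arbitrary roots the bound is $(N_1+N_2+T)/(N_1N_2T)$. Thus explosive roots do not change the order of the bound until $T$ exceeds $N_1+N_2$. By \eqref{eq:growth}, the bound also holds for any element of $\mathcal M(G,H)$ whose objective exceeds the minimum by at most $\sigma^2nTr$.

\begin{remark}\upshape
The stability condition of \citet{ren2022} is written as $\max_{g,h}|\lambda^0_g+\gamma^0_h+\alpha^0_{gh}|<1$. With coefficients of mixed signs, this does not exclude explosive roots. For example, take a single group with $\alpha=1$, $\lambda=-1$ and $\gamma=0$, and an undirected bipartite row network. The sum is zero, but $\bB_0$ has the eigenvalue $2$. Theorem \ref{thm:main} covers such parameters.
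\end{remark}

We next consider the group numbers. Let $c_\pi>0$ be a lower bound on the proportions of all true row and column groups. Let $\sep>0$ satisfy
\begin{equation}\label{eq:sep}
\frac1{N_2}\sum_j\|\bT^0_{ij}-\bT^0_{i'j}\|^2\ge\sep,\qquad
\frac1{N_1}\sum_i\|\bT^0_{ij}-\bT^0_{ij'}\|^2\ge\sep
\end{equation}
whenever $g_i^0\ne g_{i'}^0$ and $h_j^0\ne h_{j'}^0$, respectively. In the notation of \citet{ren2022}, one may take $\sep=c_\pi c_{\mathrm{gap}}$.

\begin{theorem}\label{thm:select}
Suppose that the conditions of Theorem \ref{thm:main} and \eqref{eq:sep} hold, and that
\[
C\sigma^2r\le\kappa\le c\eta^2c_\pi\sep/(G_0+H_0).
\]
Then the criterion \eqref{eq:ic} gives $(\wh G,\wh H)=(G_0,H_0)$ with probability at least $1-6/(nT)$.
\end{theorem}

\subsection{Group Membership Estimation Consistency}

Write $\Lambda=\log(nT)+T\log\rho$.

\begin{theorem}\label{thm:member}
Suppose that the conditions of Theorem \ref{thm:main} and \eqref{eq:sep} hold. The following statements hold with probability at least $1-6/(nT)$.

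(i) If $\eta^2\sep\ge C\sigma^2r\max(N_1,N_2)$, then every estimated row or column group is contained in a true group.

(ii) If $G=G_0$, $H=H_0$ and
\[
\eta^2\sep\,T\min(N_1,N_2)\ge C\sigma^2\{q\Lambda+c_\pi^{-1}\log(GH)\},
\]
then the estimated memberships equal the true ones up to relabeling. Consequently, $\wh\bT$ is the least squares estimator computed with the true memberships.
\end{theorem}

For fixed $G$, $H$, $m$, $\eta$ and $c_\pi$, part (ii) requires
\[
\sep\gtrsim\frac{\log(nT)}{T\min(N_1,N_2)}+\frac{\log\rho}{\min(N_1,N_2)} .
\]
The corresponding condition of \citet{ren2022}, for stable processes, is $\sep\gg T^{-1/2}\log n$.

\subsection{Minimax Optimality}

We now show that the term of $r$ that does not decrease with $T$ belongs to the problem and not to the proof. Fix the two networks and $\rho\in(1,2]$. Let $\cP(G,H,\rho)$ consist of the models \eqref{eq:model} with the following properties.
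\begin{itemize}
\item[(a)] The array $\bT^0\in\mathcal M(G,H)$ has entries in $[-2,2]$, and $|\lambda^0_g|+|\gamma^0_h|+|\alpha^0_{gh}|\le\rho$ for all $g,h$.
\item[(b)] The covariate entries are i.i.d.\ $N(0,1)$. Independently of them, the errors are independent, with $\ve_{ijt}\sim N(0,\sigma^2_{g_i^0h_j^0})$ and unknown $\sigma_{gh}\in[1,2]$.
\item[(c)] The matrix $\bY_0$ is non-random, with entries at most $(nT)^4$ in absolute value.
\end{itemize}
The block variances in (b) are those for which \citet{ren2022} propose a weighted version of their estimator. Define
\[
\mathcal R=\inf_{\wt\bT}\ \sup_{\cP(G,H,\rho)}E\,d(\wt\bT,\bT^0),
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:lower}
Let $2\le G\le N_1$, $2\le H\le N_2$, $T\ge2$ and $\rho\in(1,2]$. There is $c>0$, depending only on $\rho$ and $D$, such that
\[
\mathcal R\ge c\left\{\frac{\min(\log G,H)}{N_2T}+\frac{\min(\log H,G)}{N_1T}+\frac{GH}{N_1N_2}\right\}.
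\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Fix $m$, $D$ and $\rho\in(1,2]$. Let $2\le G\le N_1$, $2\le H\le N_2$ and $T\ge C_0m\log(nT)$.

(i) If $\log G\le H$ and $\log H\le G$, then
\[
\mathcal R\asymp\frac{\log G}{N_2T}+\frac{\log H}{N_1T}+\frac{GH}{N_1N_2}.
\]
The rate is attained by $\wh\bT$ with its entries truncated to $[-2,2]$.

(ii) As $\min(N_1,N_2)\to\infty$, we have $\mathcal R\to0$ if and only if $GH=o(N_1N_2)$.
\end{corollary}

The contrast with $\rho=1$ is greatest when $G\asymp N_1$ and $H\asymp N_2$. If the bound $\rho$ in (a) is replaced by one, Theorem \ref{thm:main} gives an error of order $\log(nT)/T$. For any fixed $\rho>1$, no estimator is uniformly consistent, however large $T$ is.

The proof of Theorem \ref{thm:lower} uses the unknown variances. The next result shows that least squares keeps the term $1/(N_1N_2)$ even when all variances equal one.

\begin{proposition}\label{prop:floor}
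Fix $N_1$, $N_2$, $m$ and the networks, and let $G=H=2$. Let all errors and covariate entries be i.i.d.\ $N(0,1)$. Suppose that row $1$ and column $1$ form the first row group and the first column group. Let $\alpha^0_{11}=\alpha^0_{21}=2$ and $\alpha^0_{12}=1/2$, and let all other coefficients be zero. Let $Y_{i10}=T$ for $i\ge2$, and let the other initial values be zero. Then
\[
\lim_{T\to\infty}P\Big\{d(\wh\bT,\bT^0)\ge\frac1{16mN_1N_2}\Big\}=1 .
\]
\end{proposition}

\section{Concluding Remarks}\label{sec:conc}

Under Assumptions \ref{as:noise}--\ref{as:ball}, the GMNAR model can be estimated by least squares without knowing whether the process is stable. Explosive roots add a term of order $GH/(N_1N_2)$ to the error bound, and over the class $\cP(G,H,\rho)$ no estimator avoids it. Several questions remain. Our lower bound uses blocks that consist of a single cell, unknown variances and large initial values, so narrower classes may admit faster rates. The upper and lower bounds are matched for fixed $\rho$, but not as $\rho\downarrow1$. Lastly, our results concern exact or approximate global minimizers of $Q$. We have not studied their computation, or confidence intervals under explosive dynamics.

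\appendix
\section{Proofs of the Upper Bounds}

\subsection{A Gram Matrix Inequality}

The usual small-ball argument covers the unit sphere at a scale set by the largest eigenvalue, which here can be exponentially large. We cover the sphere for the inverse matrix instead, where a fixed scale is enough.

\begin{lemma}\label{lem:gram}
Let $u_1,\dots,u_M\in\mR^m$ be adapted to a filtration $(\mathcal A_s)_{s=0}^M$. Suppose that $P(|w^\top u_s|\ge1\mid\mathcal A_{s-1})\ge\pi_0$ for every $s$ and every $\mathcal A_{s-1}$-measurable unit vector $w$. Put $V_s=\mathbf I+\sum_{k\le s}u_ku_k^\top$. With probability at least $1-9^me^{-\pi_0M/8}$,
\[
\lambda_{\min}(V_M)\ge\frac{\pi_0M}{4}\,(\det V_M)^{-2/(\pi_0M)} .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$, and define
\[
R_s=(v^\top V_s^{-1}v)^{-1},\qquad w_s=R_sV_s^{-1}v,\qquad l_s=u_s^\top V_{s-1}^{-1}u_s .
\]
Since $v^\top w_s=1$, we have $\|w_s\|\ge1$. The Sherman--Morrison formula gives
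\[
R_{s-1}^{-1}-R_s^{-1}=(v^\top V_{s-1}^{-1}u_s)^2/(1+l_s).
\]
Multiplying by $R_sR_{s-1}\ge R_{s-1}^2$ yields
\begin{equation}\label{eq:incr}
R_s-R_{s-1}\ge\frac{(w_{s-1}^\top u_s)^2}{1+l_s}.
\end{equation}

Let $S=\{s:|w_{s-1}^\top u_s|\ge1\}$. Given $\mathcal A_{s-1}$, the index $s$ belongs to $S$ with probability at least $\pi_0$. Hence $E2^{-|S|}\le e^{-\pi_0M/2}$, and Markov's inequality gives $P(|S|<\pi_0M/2)\le e^{-\pi_0M/8}$.

Suppose that $|S|\ge\pi_0M/2$. We have $\prod_{s\le M}(1+l_s)=\det V_M\ge1$. By \eqref{eq:incr} and the inequality of arithmetic and geometric means,
\[
R_M\ge\sum_{s\in S}\frac1{1+l_s}\ge|S|\,(\det V_M)^{-1/|S|}\ge\frac{\pi_0M}2(\det V_M)^{-2/(\pi_0M)} .
\]
The unit sphere has a $1/4$-net with at most $9^m$ points, and $\lambda_{\max}(V_M^{-1})$ is at most twice the maximum of $v^\top V_M^{-1}v$ over this net \citep[Chapter 4]{vershynin2018}. A union bound completes the proof.
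\end{proof}

\subsection{Proof of Proposition \ref{prop:ball}}

All moments in this proof are conditional on $\cF_{t-1}$. Let $w$ have autoregressive coordinates $a_1,a_2,a_3$ and covariate part $b$, and put $Z=w^\top\cX_{ijt}$. Then
\[
Z-EZ=\phi^\top\be_{t-1}+b^\top(\mathbf v_{ijt}-E\mathbf v_{ijt}),\qquad
\|\phi\|^2=\frac{a_1^2}{n_{1i}}+\frac{a_2^2}{n_{2j}}+a_3^2 .
\]
The formula for $\|\phi\|^2$ holds because the three autoregressive regressors involve disjoint cells. In particular, $\|\phi\|^2+\|b\|^2\ge1/D$.

Let $s^2=\mathrm{var}(Z)$. Conditioning further on $\bY_{t-1}$ gives $s\ge\sqrt\tau\|b\|$. The triangle inequality gives $s\ge\sqrt\tau\|\phi\|-K\|b\|$. Hence $\|\phi\|+\|b\|\le Cs$, with $C$ depending on $(K,\tau)$. It follows that $s^2\ge c/D$. By the fourth moment bound and Assumption \ref{as:noise}, it also follows that $E(Z-EZ)^4\le Cs^4$. Therefore
\[
EZ^4\le8\{(EZ)^4+Cs^4\}\le C(EZ^2)^2 .
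\]
The Paley--Zygmund inequality gives $P(Z^2\ge EZ^2/2)\ge(EZ^2)^2/(4EZ^4)\ge c$. Since $EZ^2\ge s^2$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We take $C_0\ge1$, so that $m\log(nT)\le T$.

\medskip\noindent{\sc Step 1. Size of the regressors.}
Iterating the model and using \eqref{eq:rho} and Minkowski's inequality, we obtain
\[
(EY_{ijt}^2)^{1/2}\le(nT)^K\rho^T\big[(nT)^K+T\{mK(nT)^K+\sigma\}\big]\le(nT)^C\rho^T .
\]
Each autoregressive regressor is an average of such entries. By Markov's inequality, the following two bounds hold with probability at least $1-2/(nT)$. The sum of squares of the three autoregressive coordinates of $\cX_{ijt}$, over all $i,j,t$, is at most $(nT)^C\rho^{2T}$. The same sum for the covariate coordinates is at most $(nT)^C$.

\medskip\noindent{\sc Step 2. Smallest eigenvalues.}
For each cell, apply Lemma \ref{lem:gram} with $u_s=\cX_{ij(1+sL)}/\eta$, $\mathcal A_s=\cF_{1+sL}$ and $M=\lfloor(T-1)/L\rfloor$. The determinant of $V_M$ is at most the product of its diagonal entries. On the event of Step 1, this gives
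\[
\log\det V_M\le6T\log\rho+Cm\log(nT)\le CT .
\]
The lemma then yields $\lambda_{\min}(V_M)\ge cT$, where $c$ does not decrease as $C_0$ increases. For $C_0$ large, the total failure probability $n9^me^{-\pi_0M/8}$ is at most $1/(nT)$, and we obtain
\begin{equation}\label{eq:gram}
\min_{i,j}\lambda_{\min}\Big(\sum_t\cX_{ijt}\cX_{ijt}^\top\Big)\ge c\eta^2T\ge\eta^2 .
\end{equation}

\medskip\noindent{\sc Step 3. A fixed labeling.}
For $\ell\in[G]^{N_1}\times[H]^{N_2}$, consider the linear span of $\bT^0$ and all arrays with labels $\ell$. Its dimension is at most $q+1$. Fix an orthonormal basis. For an array $\bD$ with coordinate vector $a$, define $S_\ell$ and $V_\ell$ by
\[
a^\top S_\ell=\sum_{i,j,t}\ve_{ijt}\cX_{ijt}^\top\bD_{ij},\qquad
a^\top V_\ell a=\sum_{i,j,t}(\cX_{ijt}^\top\bD_{ij})^2 .
\]
By Assumption \ref{as:noise}, $E\exp(a^\top S_\ell/\sigma-a^\top V_\ell a/2)\le1$ for each $a$. Integrate this over $a\sim N(0,\eta^{-2}\mathbf I)$ and apply Markov's inequality. With probability at least $1-e^{-x}$,
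\begin{equation}\label{eq:mix}
\Gamma_\ell:=S_\ell^\top(V_\ell+\eta^2\mathbf I)^{-1}S_\ell\le\sigma^2\{\log\det(\mathbf I+\eta^{-2}V_\ell)+2x\}.
\end{equation}
On the event of Step 1, $\lambda_{\max}(V_\ell)\le(nT)^C\rho^{2T}$, so the log-determinant is at most $Cq\Lambda$. By \eqref{eq:gram}, $V_\ell\succeq c\eta^2T\mathbf I\succeq\eta^2\mathbf I$.

Now let $\bT$ have labels $\ell$, and let $a$ be the coordinate vector of $\bT-\bT^0$. Then
\begin{align*}
Q(\bT)-Q(\bT^0)&=a^\top V_\ell a-2a^\top S_\ell\\
&\ge a^\top V_\ell a-\tfrac14a^\top(V_\ell+\eta^2\mathbf I)a-4\Gamma_\ell
\ge\tfrac12a^\top V_\ell a-4\Gamma_\ell .
\end{align*}

\medskip\noindent{\sc Step 4. All labelings.}
Put $\mathcal E=N_1\log G+N_2\log H$. Let $k(\ell)$ be the number of rows and columns at which $\ell$ differs from the true labeling. There are $e^{\mathcal E}$ labelings in all, and at most $(N_1G+N_2H)^k\le n^{2k}$ of them have $k(\ell)=k$. Use \eqref{eq:mix} with
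\[
x=\log(nT)+\min\{\mathcal E,3k(\ell)\log n\}.
\]
The failure probabilities sum to at most $(1+\sum_{k\ge0}n^{-k})/(nT)\le3/(nT)$. Thus, with probability at least $1-6/(nT)$, every $\bT\in\mathcal M(G,H)$ with labels $\ell$ satisfies
\begin{equation}\label{eq:master}
Q(\bT)-Q(\bT^0)\ge c\eta^2T\|\bT-\bT^0\|^2-C\sigma^2\big[q\Lambda+\min\{\mathcal E,k(\ell)\log n\}\big].
\end{equation}
Since $q\Lambda+\mathcal E=nTr$, this gives \eqref{eq:growth}. The last claim follows from $Q(\wh\bT)\le Q(\bT^0)$. \qed

\subsection{Proofs of Theorems \ref{thm:select} and \ref{thm:member}}

We work on the event \eqref{eq:master}. Given $\bT$, call row $i$ \emph{bad} if $\sum_j\|\bT_{ij}-\bT^0_{ij}\|^2\ge N_2\sep/4$, and \emph{good} otherwise. Define bad and good columns in the same way, with $N_1$ in place of $N_2$. The triangle inequality and \eqref{eq:sep} give the following fact.
\begin{itemize}
\item[$(*)$] Two good rows with the same label in $\bT$ belong to the same true group. The same holds for columns.
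\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Let $c_1$ and $C_1$ be the constants in \eqref{eq:growth}, and suppose that $\kappa\ge2C_1\sigma^2r$. Every candidate model is contained in $\mathcal M(G,H)$. The criterion at $(G_0,H_0)$ is at most $Q(\bT^0)/(nT)+\kappa(G_0+H_0)$.

If $G'\ge G_0$, $H'\ge H_0$ and $(G',H')\ne(G_0,H_0)$, the criterion at $(G',H')$ exceeds this value by at least $\kappa-C_1\sigma^2r>0$.

If $G'<G_0$, then by $(*)$ some true row group has only bad rows. Hence $d(\wh\bT^{(G',H')},\bT^0)\ge c_\pi\sep/4$. The same bound holds if $H'<H_0$. In both cases the excess is at least
\[
c_1\eta^2c_\pi\sep/4-2\kappa(G_0+H_0).
\]
This is positive when the constant $c$ in the theorem is less than $c_1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:member}]
Write $N_{\min}=\min(N_1,N_2)$ and $\bD=\wh\bT-\bT^0$. Under the condition in (i), Theorem \ref{thm:main} gives $\|\bD\|^2<N_{\min}\sep/4$. No row or column is then bad, and $(*)$ proves (i).

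For (ii), permute the estimated labels so that $k=k(\ell)$ is smallest. This does not change $\wh\bT$. By \eqref{eq:master},
\[
\|\bD\|^2\le A\big[q\Lambda+\min\{\mathcal E,k\log n\}\big],\qquad A=C\sigma^2/(\eta^2T).
\]
We have $\mathcal E\le\max(N_1,N_2)\log(GH)$. Hence the condition in (ii), with a large enough constant, ensures that
\[
Aq\Lambda\le N_{\min}\sep/32,\qquad A\mathcal E\le c_\pi n\sep/32 .
\]
The number $b_1$ of bad rows is therefore at most $4\|\bD\|^2/(N_2\sep)\le(1+c_\pi N_1)/8$. This is less than the size of any true row group, so each true row group contains a good row.

By $(*)$, the good rows of different true groups use disjoint sets of labels. As $G=G_0$, each of these sets has exactly one element. Thus, after a permutation, only bad rows are mislabeled. The same argument applies to the $b_2$ bad columns. Using $\log n\le q\Lambda$, we obtain
\[
k\le b_1+b_2\le\frac{8\|\bD\|^2}{N_{\min}\sep}\le\frac{8A(k+1)q\Lambda}{N_{\min}\sep}\le\frac{k+1}4 .
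\]
Hence $k=0$. The least squares solution for the true labels is unique by \eqref{eq:gram}.
\end{proof}

\section{Proofs of the Lower Bounds}

We write $\TV$ for the total variation distance. We use Pinsker's inequality $\TV\le(\mathrm{KL}/2)^{1/2}$, and the fact that the two error probabilities of any test sum to at least $1-\TV$ \citep[Chapter 2]{tsybakov2009}. In all constructions $\gamma_h$, $\bzeta_g$ and $\bdelta_h$ are zero, so the covariates carry no information.

\subsection{A Root and Its Reciprocal}

\begin{lemma}\label{lem:flip}
Let $\rho>1$ and $\beta=\rho-\rho^{-1}$. Let $y_0=J$ be non-random and $y_t=\rho y_{t-1}+\rho e_t$, where the $e_t$ are i.i.d.\ $N(0,1)$. Then $(y_t-\rho^{-1}y_{t-1})_{t\in[T]}$ has the same law as
\[
\big((\beta J+\xi)\rho^{t-1}+e_t\big)_{t\in[T]},
\]
where $\xi\sim N(0,\rho^2-1)$ is independent of $(e_t)$.
\end{lemma}

\begin{proof}
Both vectors are Gaussian, so it suffices to compare two moments. Put $u_t=y_t-\rho^{-1}y_{t-1}=\rho e_t+\beta y_{t-1}$. Then $Eu_t=\beta J\rho^{t-1}$. From $\mathrm{var}(y_{t-1})=\rho^2(\rho^{2t-2}-1)/(\rho^2-1)$ we get
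\begin{align*}
\mathrm{var}(u_t)&=\rho^2+\beta^2\mathrm{var}(y_{t-1})=1+(\rho^2-1)\rho^{2t-2},\\
\mathrm{cov}(y_t,u_t)&=\rho^2+\rho\beta\,\mathrm{var}(y_{t-1})=\rho^{2t}.
\end{align*}
For $s<t$ it follows that $\mathrm{cov}(u_s,u_t)=\beta\rho^{t-1-s}\mathrm{cov}(y_s,u_s)=(\rho^2-1)\rho^{s+t-2}$. These are the moments of the second vector.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to bound $\mathcal R$ below by a multiple of each of the three terms. Constants in this proof depend only on $\rho$ and $D$.

\medskip\noindent{\sc Step 1. The first two terms.}
Let $k=\min(\lfloor\log_2G\rfloor,H)\ge1$. Split the columns into $k$ groups, each of size at most $2N_2/k$. Set $\bY_0=0$, $\lambda_g=0$ and $\sigma_{gh}=1$. For $\omega\in\{0,1\}^{N_1\times k}$, give cell $(i,j)$ the momentum coefficient $\epsilon\,\omega_{ih_j}$, where $\epsilon^2=k/(2N_2T)\le1/4$. There are at most $2^k\le G$ distinct rows, so these models belong to the class.

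Changing one entry of $\omega$ from zero to one gives a divergence of at most $(2N_2/k)T\epsilon^2/2=1/2$, and hence $\TV\le1/2$. Under the uniform prior on $\omega$, the mean squared error of any estimate of a cell's momentum coefficient is therefore at least $(\epsilon^2/4)(1-1/2)/2$. Averaging over the cells gives $\mathcal R\ge\epsilon^2/16$, which is the first term. The second follows by symmetry.

If $nT$ is bounded by a constant, the third term is at most a multiple of the first. We may therefore assume from now on that $nT$ is large.

\medskip\noindent{\sc Step 2. Two families of models.}
The undirected graph underlying the row network has at most $DN_1$ edges. By Tur\'an's theorem, it has an independent set of size at least $N_1/(2D+1)$. Choose a subset $R$ of this set with $G/(2D+1)\le|R|\le G-1$, and let $S=[H-1]$. Each row in $R$ and each column in $S$ forms its own group. The remaining rows form one group, and so do the remaining columns. We call the cells of $R\times S$ \emph{targets}. Their number $k_*$ is at least $GH/(4D+2)$.

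Let $J=(nT)^2$ and $\beta=\rho-\rho^{-1}$. The following features are common to all our models.
\begin{itemize}
\item Rows outside $R$ have network effect zero.
\item Cells $(i,j)$ with $i\notin R$ and $j\in S$ have momentum $\rho$ and initial value $J^2$.
\item Cells with $j\notin S$ have momentum zero and initial value zero.
\item Targets have initial value $J$, and all other cells have noise variance one.
\end{itemize}
Under $P_0$, the rows in $R$ have network effect zero, and every target has momentum $\rho$ and noise variance $\rho^2$.

For $\xi=(\xi_{ij})\in\mR^{R\times S}$ with $\max|\xi_{ij}|\le\sqrt J$, define $P_\xi$ as follows. The rows in $R$ have network effect $\beta/J$. Target $(i,j)$ has noise variance one and momentum $\rho^{-1}+\nu_{ij}$, where
\[
\nu_{ij}=\frac{\beta\xi_{ij}}{\beta J+\xi_{ij}} .
\]
For $nT$ large, $|\nu_{ij}|\le2|\xi_{ij}|/J\le\beta/4$ and $\beta/J\le\beta/4$. Hence $P_0$ and all $P_\xi$ belong to $\cP(G,H,\rho)$.

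Let $\Pi$ be the law under which the $\xi_{ij}$ are i.i.d.\ $N(0,\rho^2-1)$. Let $\Pi'$ be $\Pi$ conditioned on $\max|\xi_{ij}|\le\sqrt J$. Chebyshev's inequality gives $\TV(\Pi,\Pi')\le3n/J$. We will show that $P_0$ is close to $\bar P=\int P_\xi\,d\Pi'(\xi)$.

\medskip\noindent{\sc Step 3. An intermediate law.}
The rows outside $R$ have the same law in every model, and they are independent of the noise in the rows of $R$. We condition on their entire paths.

Fix a target $(i,j)$ and omit its subscripts. Put $y_t=Y_{ijt}$ and $U_t=(\bW_1\bY_t)_{ij}$. All neighbors of $i$ lie outside $R$. Hence $U_0=J^2$ and $U_t=\rho U_{t-1}+\bar\ve_t$, where the $\bar\ve_t$ are independent centered normal variables of variance at most one. Therefore
\[
U_t=J^2\chi\rho^t-w_t,\qquad
\chi=1+J^{-2}\sum_{s=1}^T\rho^{-s}\bar\ve_s,\qquad
w_t=\sum_{s=t+1}^T\rho^{t-s}\bar\ve_s ,
\]
with $E(\chi-1)^2\le CJ^{-4}$ and $Ew_t^2\le C$.

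Set $a=\chi(J+\xi/\beta)$ and $v_t=y_t-a\rho^t$. The definition of $\nu$ gives $(\beta-\nu)a=\beta J\chi$. Under $P_\xi$ we thus have
\begin{align}
y_t-\rho^{-1}y_{t-1}&=\nu y_{t-1}+(\beta/J)U_{t-1}+\ve_t\nonumber\\
&=\beta a\rho^{t-1}+\{\nu v_{t-1}-(\beta/J)w_{t-1}\}+\ve_t .\label{eq:drift}
\end{align}
For any $\xi\in\mR^{R\times S}$, define $\wt P_\xi$ by two changes. Each target follows \eqref{eq:drift} without the term in braces. Each other cell in a row of $R$ is pure $N(0,1)$ noise at times $t\ge1$.

Under $\wt P_\xi$ we have $v_t=\rho^{-1}v_{t-1}+\ve_t$ and $v_0=J(1-\chi)-\chi\xi/\beta$. Hence $Ev_t^2\le C(1+\xi^2)$ for each fixed $\xi$, where the expectation includes the rows outside $R$.

Given those rows, both $\wt P_\xi$ and $P_\xi$ have independent $N(0,1)$ innovations. Their divergence is therefore half the expected sum of the squared differences of their conditional means. For a target, the difference is the term in braces. Its mean square is at most $C(1+\xi^4)/J^2$. For another cell $(i,j)$ with $i\in R$, the difference is $(\beta/J)(\bW_1\bY_{t-1})_{ij}$, whose mean square is at most $\beta^2/J^2$. Averaging over $\xi$ gives
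\[
\int\mathrm{KL}(\wt P_\xi,P_\xi)\,d\Pi'(\xi)\le CnT/J^2 .
\]
Put $\wt P=\int\wt P_\xi\,d\Pi(\xi)$. By convexity and Pinsker's inequality,
\begin{equation}\label{eq:tv1}
\TV(\bar P,\wt P)\le C\sqrt{nT}/J+3n/J .
\end{equation}

\medskip\noindent{\sc Step 4. Comparison with $P_0$.}
Given the rows outside $R$, the cells in the rows of $R$ are independent under both $\wt P$ and $P_0$. The two laws differ only at the targets. At a target,
\[
y_t-\rho^{-1}y_{t-1}=\Xi\rho^{t-1}+\ve_t,
\]
with standard normal $\ve_t$ and an independent amplitude $\Xi$. Under $\wt P$ the amplitude is $\Xi=\chi(\beta J+\xi)$. By Lemma \ref{lem:flip}, under $P_0$ it is $\Xi=\beta J+\xi$. In both cases $\xi\sim N(0,\rho^2-1)$.

We use the two bounds
\[
\TV\{N(0,1),N(\mu,1)\}\le|\mu|,\qquad \TV\{N(0,1),N(0,s^2)\}\le|s-1| .
\]
The first follows from Pinsker's inequality. The second holds because the Hellinger affinity equals $\{2|s|/(1+s^2)\}^{1/2}$. Given $\chi$, the two laws of $\Xi$ are therefore within $CJ|\chi-1|$ in total variation. Summing over the targets and taking expectations gives $\TV(\wt P,P_0)\le Cn/J$. Together with \eqref{eq:tv1}, this yields
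\[
\TV(\bar P,P_0)\le C/(nT)\le1/2 .
\]

\medskip\noindent{\sc Step 5. Reduction to a test.}
Given an estimator, let $\wt\alpha\in\mR^{R\times S}$ collect its momentum estimates for the targets. Decide for $P_0$ when $\|\wt\alpha-\rho\mathbf 1\|\le\beta\sqrt{k_*}/4$. Under every $P_\xi$, the true vector is at distance at least $3\beta\sqrt{k_*}/4$ from $\rho\mathbf 1$. Under either hypothesis, a wrong decision therefore implies $d\ge\beta^2k_*/(16n)$. The error probabilities under $P_0$ and $\bar P$ sum to at least $1/2$. Hence
\[
\mathcal R\ge\frac{\beta^2k_*}{64n}\ge\frac{cGH}{n}. \qquad\qed
\]

\subsection{Proof of Corollary \ref{cor:minimax}}

On $\cP(G,H,\rho)$, Assumptions \ref{as:noise} and \ref{as:size} hold with $\sigma=2$ and $K=4$, and \eqref{eq:rho} follows from \eqref{eq:rowsum}. Proposition \ref{prop:ball} gives Assumption \ref{as:ball}, after enlarging $K$ if needed. For fixed $m$ we have $q\le CGH$, and also $\log(nT)\le T$. Thus $r$ is at most a multiple of \eqref{eq:intro}.

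Truncation does not increase the loss, and it bounds the loss by $16m$. The exceptional event in Theorem \ref{thm:main} therefore adds at most $96m/(nT)$ to the risk. Hence $\mathcal R$ is at most a multiple of \eqref{eq:intro}, and Theorem \ref{thm:lower} gives (i). For (ii), note that $T\ge\log n$. The first two terms of \eqref{eq:intro} are thus at most $1/N_2$ and $1/N_1$, and the third term appears in both bounds. \qed

\subsection{Proof of Proposition \ref{prop:floor}}

Put $y_t=Y_{11t}$, $\ve_t=\ve_{11t}$, $U_t=(\bW_1\bY_t)_{11}$ and $\bar\ve_t=U_t-2U_{t-1}$. The sequence $(\bar\ve_t)$ is independent of $(\ve_t)$. We have $U_t=2^t\{T+O_p(1)\}$ uniformly in $t$, and $y_T=O_p(2^T)$. Hence $\chi:=y_T/U_T=O_p(1/T)$.

The series $v_t=y_t-\chi U_t$ has $v_T=0$ and satisfies $v_t=2v_{t-1}+\ve_t-\chi\bar\ve_t$. Solving backward gives
\[
v_{t-1}=-\sum_{s=t}^T2^{t-1-s}(\ve_s-\chi\bar\ve_s).
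\]
By the law of large numbers for Gaussian moving averages and a union bound,
\begin{equation}\label{eq:lln}
\frac1T\sum_t\ve_tv_{t-1}\to_p-\frac12,\qquad
\frac1T\sum_tv_{t-1}^2\to_p\frac13,\qquad
\max_t|v_t|=O_p(\sqrt{\log T}).
\end{equation}

Let $\bD=\wh\bT-\bT^0$, and work on the event $\|\bD\|^2<1/(16m)$. Every estimated coefficient is then within $1/4$ of its true value. Consequently, row $1$ and column $1$ are alone in their estimated groups. Let $\wh e_{ijt}$ denote the residuals. The normal equations for the momentum of cell $(1,1)$ and for the network effect of row $1$ are
\[
\sum_t\wh e_{11t}y_{t-1}=0,\qquad
\sum_t\wh e_{11t}U_{t-1}=-\sum_{j\ge2}\sum_t\wh e_{1jt}(\bW_1\bY_{t-1})_{1j} .
\]
We have $Q(\wh\bT)\le Q(\bT^0)=O_p(T)$. By the Cauchy--Schwarz inequality, the last double sum is $O_p(T)$. Since $\chi=O_p(1/T)$, it follows that
\begin{equation}\label{eq:normal}
\sum_t\wh e_{11t}v_{t-1}=O_p(1).
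\end{equation}

Substituting $y_{t-1}=v_{t-1}+\chi U_{t-1}$, we can write $\wh e_{11t}=\ve_t-bU_{t-1}-\phi_t$ for a random scalar $b$. Here $\phi_t$ is the inner product of a subvector of $\bD_{11}$ with
\[
\big(\bx_{1t}^\top,\ (\bY_{t-1}\bW_2)_{11},\ \bz_{1t}^\top,\ v_{t-1}\big)^\top .
\]
The entry $(\bY_{t-1}\bW_2)_{11}$ is an average of stable autoregressions with variance at most $4/3$. The time average of the squared norm of this vector is thus at most $(m-3)+4/3+1/3+o_p(1)$. With probability tending to one, we therefore have $\sum_t\phi_t^2\le mT\|\bD\|^2\le T/16$.

It follows that $|bU_{T-1}|\le|\wh e_{11T}|+|\ve_T|+|\phi_T|=O_p(\sqrt T)$. Because $U_t$ grows geometrically, also $\sum_t|bU_{t-1}|=O_p(\sqrt T)$. By \eqref{eq:lln}, $\sum_tbU_{t-1}v_{t-1}=o_p(T)$. Now \eqref{eq:lln} and \eqref{eq:normal} give
\[
\frac12=-\frac1T\sum_t\phi_tv_{t-1}+o_p(1)\le\frac1{4\sqrt3}+o_p(1)
\]
on the event under consideration. Its probability must therefore tend to zero. \qed

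\end{document}
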